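\documentclass{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

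\begin{document}

\title{Order Barriers for Low-Rank Flows:\\ The Limits of Delta Rules at Unlimited Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ParallelFlow \cite{pf} describes the rank-$R$ delta rule as the flow of a controlled differential equation with low-rank drivers, and leaves open what such flows can express. We study this question with no bound on the number or size of the heads. We measure an architecture by its \emph{order}, the number of signature levels it can reproduce. One layer with a linear readout has order exactly $4R-1$. The order grows at least doubly exponentially with the depth $D$, already for DeltaNet, whereas diagonal models stay below $4^D$. It is nevertheless finite for every depth and rank, because all such networks obey a common Lie identity.

The identity also constrains discrete-time models. For every depth and rank there is an $n$ such that no smooth network with bounded states and invertible transitions tracks a product of rotations of $\R^n$ with smaller worst-case error than the constant output zero. One head of rank $n$ solves this task exactly, and so do three layers of rank two if they may erase memory.
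\end{abstract}

\section{Introduction}

\subsection{Delta rules as low-rank flows}

DeltaNet \cite{schlag,yang} updates a matrix-valued memory through a rank-one perturbation of the identity. Muca Cirone and Salvi \cite{pf} view it as a discretization of the controlled differential equation (CDE)
\begin{equation}\label{eq:head}
d\bS_t=\bS_t\bA_t\bB_t^\top dt+\tilde\bA_t\bB_t^\top dt,
\qquad \bA_t,\tilde\bA_t,\bB_t\in\R^{d\times R},
\end{equation}
with $R=1$, and they give parallel algorithms for every $R$. These algorithms work because two tokens interact only through the $R\times R$ block $\bB_s^\top\bA_t$. Among the directions they propose are a precise description of expressive power and the use of higher-order solvers built on the signature. We connect the two by asking how much of the signature survives this bottleneck.

\subsection{Rank, depth and width}

Dense linear CDEs can approximate every signature term. One diagonal layer cannot, although chains of them recover more terms as they get longer \cite{foundations}. Diagonal-plus-low-rank CDEs are maximally expressive if the rank tends to infinity with the width \cite{movahedi,slices}. Deep diagonal models can be analysed through solvable Lie algebras \cite{krener77,heo}. That method stops at rank one, since two rank-one matrices already generate $\mathfrak{sl}_2$.

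In discrete time, diagonal models cannot track general state under standard complexity assumptions \cite{illusion}, and higher rank provably helps \cite{grazzi,siems}. Other results suggest that a few layers make rank unnecessary. Four RWKV-7 layers recognize every regular language \cite{rwkv}, and four DeltaNet layers compute iterated matrix products \cite{merrill26}. It is therefore natural to ask whether some fixed depth and rank always suffice once the width is large enough.

\subsection{Contributions}

We show that they never suffice in the flow model, and that in discrete time they suffice only if the network can erase memory. All our impossibility results are independent of the number and size of the heads. Table~\ref{tab} collects the bounds on the order.

\begin{itemize}[topsep=2pt,parsep=0pt]
\item \textbf{The exact value of rank} (Theorem~\ref{thm:one}): one layer with a linear readout reproduces the first $4R-1$ signature levels and fails at level $4R$.
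\item \textbf{An exponential saving in depth} (Theorem~\ref{thm:deep}): $O(\log\log N)$ DeltaNet layers reach level $N$, while diagonal models need $\Theta(\log N)$ layers.
\item \textbf{A barrier at every depth} (Theorem~\ref{thm:lie}, Corollary~\ref{cor:barrier}): for each depth and rank, some fixed signature term is not a function of the hidden state of any network.
\item \textbf{Tracking rotations requires erasure} (Theorem~\ref{thm:rot}): at fixed depth and rank, discrete-time networks with bounded states that do not erase fail completely on products of high-dimensional rotations.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
& \textbf{Order at least} & \textbf{Order at most}\\
\midrule
One layer, linear readout & $4R-1$ & $4R-1$\\
One gated layer, smooth readout & $4R-1$ & $O(R\log 2R)$\\
$D$ diagonal layers & $2^D-1$ & $4^D-1$\\
$D$ layers of rank $R$ & $(R+1)^{2^{D-1}}$ & tower of height $D+O_R(1)$\\
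\bottomrule
\end{tabular}
\caption{Signature levels attainable at unlimited width, for rank $R\ge1$.}
\label{tab}
\end{table}

\section{Networks of low-rank flows}

\subsection{Heads, layers and readouts}

Let $\Sigma$ be a finite vocabulary. An \emph{input} of duration $h$ is a piecewise constant map $x:[0,h]\to\Sigma$.

A \emph{head of rank $R$} is a solution $\bS_t\in\R^{d\times d}$ of \eqref{eq:head} with a fixed initial value. It is \emph{symmetric} if $\bA=-\bB$; symmetric heads of rank one are DeltaNet flows. A \emph{gated} head solves the more general equation
\[
d\bS_t=\bigl(\bS_t\odot\bG_t+\bS_t\bA_t\bB_t^\top+\bXi_t\bigr)dt,
\qquad \bG_t,\bXi_t\in\R^{d\times d}.
\]
Gated heads with $R=0$ are called \emph{diagonal}. Heads are ungated unless we say otherwise.

\begin{definition}
A \emph{network of depth $D$ and rank $R$} has $D$ layers, each a finite collection of heads of rank $R$ and of any sizes. The coefficients of a head are arbitrary $C^\infty$ functions of the current token and of the current states of all lower layers. We write $z_t$ for the joint state. The output is $\psi(z_h)$ for a \emph{readout} $\psi$, which is smooth unless we say otherwise.
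\end{definition}

This definition allows queries, residual connections, and any smooth feed-forward blocks or normalizations between layers. Each layer is a linear equation given the lower ones, so solutions exist for all time.

\subsection{The order of an architecture}

Let $X^a_t$ be the time spent on the letter $a$ before $t$. For a word $w=w_1\cdots w_n$, the signature term of level $n$ is
\[
\Sig^w_t=\int_{0<t_1<\dots<t_n<t}dX^{w_1}_{t_1}\cdots dX^{w_n}_{t_n}.
\]
For matrices or operators indexed by letters we write $M_w=M_{w_1}\cdots M_{w_n}$. The flow of $d\bP=\bP M_{x_t}dt$ is then $\bP_{0,t}=\sum_wM_w\,\Sig^w_t$. In particular, $\Sig^w$ is the $(0,n)$ entry of the flow of the \emph{chain matrices} of $w$,
\begin{equation}\label{eq:chain}
C_a=\sum_{i:\,w_i=a}e_{i-1}e_i^\top,
\qquad\text{which satisfy } C_v=\mathbf 1_{v=w}\,e_0e_n^\top\ \text{ for }|v|=n.
\end{equation}

Every smooth system $\dot z=V_{x_t}(z)$, and so every network, has the Chen--Fliess expansion \cite{fliess}
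\begin{equation}\label{eq:fliess}
\psi(z_h)=\sum_{|w|\le N}(V_w\psi)(z_0)\,\Sig^w_h+O(h^{N+1}).
\end{equation}
Error terms are always uniform over inputs as $h\to0$. The coefficients are unique: to recover that of $w$, feed its letters for times $s_1,\dots,s_n$ and apply $\partial_{s_1}\cdots\partial_{s_n}$ at zero.

\begin{definition}
The \emph{order} of a class of networks is the supremum of the $N$ such that, for every $\Sigma$ and every word with $|w|\le N$, some member outputs $\Sig^w_h+O(h^{N+1})$.
\end{definition}

By \eqref{eq:fliess}, order $N$ means that the class can match every smooth CDE driven by $X$ with local error $O(h^{N+1})$. This is the accuracy of a log-ODE step of level $N$.

\section{Order Barriers}

\subsection{One layer}

Call two nonempty words over an alphabet \emph{equivalent} if they have the same first letter and contain each pair of consecutive letters equally often. They then have the same last letter and the same letter counts. This is the relation used by Diaconis and Freedman \cite{df} for mixtures of Markov chains, and we call its classes \emph{Markov classes}.

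Give each letter one of $R$ colours. For a Markov class $\cM$ over $\Sigma\times[R]$, put $\Sig^{\cM}=\sum_{g\in\cM}\Sig^{\bar g}$, where $\bar g$ is the word $g$ with its colours removed.

\begin{proposition}[Closure]\label{prop:closure}
On inputs of duration at most $1$, the uniform closure of the outputs of one rank-$R$ layer with a linear readout is the closed span of the constants and the functionals $\Sig^{\cM}$.
\end{proposition}

For example, rank one sees $\Sig^{aaba}+\Sig^{abaa}$, but it cannot separate the two terms. The next result locates the first such loss for every rank.

\begin{theorem}\label{thm:one}
Consider one layer of rank $R\ge1$ with a linear readout.
\begin{enumerate}[label=(\roman*),topsep=2pt,parsep=0pt]
\item Its order is exactly $4R-1$.
\item On inputs of duration at most $1$, every $\Sig^w$ with $|w|<4R$ is a uniform limit of outputs. If $|\Sigma|\ge2R$, some $\Sig^w$ with $|w|=4R$ is not.
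\item The Euler recurrence $\bS_k=\bS_{k-1}+(\bS_{k-1}\bA_{x_k}+\tilde\bA_{x_k})\bB_{x_k}^\top$ computes exactly every real function on the words of length less than $4R$. If $|\Sigma|\ge2R$, it misses some function on the words of length at most $4R$.
\end{enumerate}
\end{theorem}

Thus no number of rank-$R$ heads matches a layer of rank $R+1$. The obstruction is the Amitsur--Levitzki identity \cite{al}, applied to the blocks $\bB_s^\top\bA_t$. The converse uses walks in a graph, as in Swan's proof of that identity \cite{swan}, and shows that each unit of rank handles four more letters. The proofs are in Appendix~\ref{app:one}.

\subsection{Doubly exponential growth with depth}

\begin{theorem}\label{thm:deep}
For $R\ge1$, let $q_1=2R+2$ and $q_{D+1}=q_D(1+Rq_D/2)$. Networks of depth $D$ with symmetric heads of rank $R$, polynomial coefficients and a polynomial readout have order at least
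\[
q_D-1\ \ge\ (R+1)^{2^{D-1}}.
\]
\end{theorem}

The reason is that a key may depend on signature terms computed by lower layers. After integration by parts, an integrand of high degree factors in many ways. Different factorizations let many integrands share one key.

For comparison we record what the classical solvability argument \cite{krener77,heo} gives in our setting.

\begin{proposition}\label{prop:diag}
The order of diagonal networks of depth $D$ lies between $2^D-1$ and $4^D-1$.
\end{proposition}

At depths $1,2,3,4$, DeltaNet flows therefore have order at least $3$, $11$, $83$, $3611$, and diagonal networks have order at most $3$, $15$, $63$, $255$. See Appendices~\ref{app:deep} and~\ref{app:lie}.

\subsection{An identity obeyed by every network}

A family of vector fields $V_a$ on an open set is a \emph{cascade of depth $D$ and rank $r$} if the coordinates split into row vectors $s$, arranged in $D$ layers, and the $s$-component of $V_a$ is
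\begin{equation}\label{eq:cascade}
sM_a,\qquad M_a=\Lambda_a+U_aW_a^\top .
\end{equation}
Here $\Lambda_a$ is diagonal, $U_a$ and $W_a$ have $r$ columns, and all three are smooth functions of the lower layers. They may differ from one row $s$ to another. A gated network of rank $R$ is a cascade of rank $R+1$: take each row of each head and append a coordinate that stays equal to $1$.

\begin{theorem}\label{thm:lie}
For all $D,r\ge1$ there is a nonzero homogeneous Lie polynomial $\ell_{D,r}$ in two variables such that
\[
\ell_{D,r}(V_a,V_b)=0
\]
for every cascade of depth $D$ and rank $r$. Its degree $N_{D,r}$ satisfies $N_{1,r}\le Cr\log 2r$ and $N_{D+1,r}\le2^{CN_{D,r}}$ for an absolute constant $C$.
\end{theorem}

\begin{corollary}[Order barrier]\label{cor:barrier}
Gated networks of depth $D$ and rank $R$ have order less than $N_{D,R+1}$. Moreover, there is a word $w\in\{a,b\}^{N_{D,R+1}}$ with the following property. Every such network has two inputs of the same duration that give the same final state in all layers and different values of $\Sig^w$.
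\end{corollary}

So no readout, even a discontinuous one, recovers $\Sig^w$. At a fixed rank $R\ge1$, the depth needed for order $N$ lies between $\log^*N-O(1)$ and $\log_2\log_2N+O(1)$. Appendix~\ref{app:lie} contains the proofs.

\subsection{Tracking rotations in discrete time}

We now take no continuous-time limit. A \emph{discrete network} of depth $D$ and rank $R$ has heads
\[
\bS_t=\bS_{t-1}\odot\bG_t+\bS_{t-1}\bA_t\bB_t^\top+\bXi_t,\qquad t=1,2,\dots
\]
The coefficients are smooth functions of $x_t$ and of the states of the lower layers before and after step $t$. The \emph{transitions} are the matrices $\operatorname{diag}(g)+\bA_t\bB_t^\top$, one for each row $g$ of $\bG_t$. This form contains the recurrences of Mamba, DeltaNet, DeltaProduct, their gated versions, and RWKV-7.

The network is \emph{non-erasing} if, at every state in the closure of its reachable set, \emph{at least one} token makes all transitions invertible. For a unit key $k$, the matrix $I-\beta kk^\top$ is singular only when $\beta=1$. The exponential steps $\exp(\bA\bB^\top)$ of \cite{pf} are never singular.

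The task is a continuous version of the group word problem. The tokens are rotations $x_t\in SO(n)$, and the target is
\[
y_t=y_0x_1x_2\cdots x_t
\]
for a fixed unit row vector $y_0$. One head of rank $n$, with transition $x_t$, computes it.

\begin{theorem}\label{thm:rot}
Let $n\ge2N_{D,4R+4}+2$, and take any non-erasing discrete network of depth $D$ and rank $R$.
\begin{enumerate}[label=(\roman*),topsep=2pt,parsep=0pt]
\item No function $\psi$ satisfies $\psi(x_t,z_t)=y_t$ on all inputs.
\item If the reachable states are bounded, then every continuous $\psi$ has
\[
\sup_{t,\ x_1,\dots,x_t}\|\psi(x_t,z_t)-y_t\|\ \ge\ 1 .
\]
\end{enumerate}
\end{theorem}

The constant $1$ is optimal, since it is the error of the output zero. The proof is in Appendix~\ref{app:rot}. It combines Theorem~\ref{thm:lie} with an accessibility argument from control theory \cite{krener74,js} and a circumcentre argument of the kind used for isometric cocycles \cite{cnp}.

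\begin{remark}[Short convolutions]\label{rem:conv}
Suppose that the coefficients and the readout may also use the tokens and states of the previous $m$ steps, the coefficients still seeing only lower layers. If all transitions are invertible, the theorem holds with $4R+4$ multiplied by $m(D+1)+1$. This is also proved in Appendix~\ref{app:rot}.
\end{remark}

\begin{remark}[Erasure suffices]
The non-erasing hypothesis cannot be dropped, as the block construction of \cite{rwkv,merrill26} shows. A first layer of rank two counts modulo $4n$ by a plane rotation. A second layer of scalar heads, overwritten in turn, stores the last $4n$ tokens. A third layer holds a pair $(y,y')\in\R^{2n}$ and works in blocks of $2n$ steps. Let $Q$ be the product of the previous block. The layer overwrites $y'$ by $yQ$ and then $y$ by $y'$, one coordinate per step, and each such step has rank one. At every time one of $y,y'$ is complete, and the readout multiplies it by the remaining stored tokens. So three layers of rank two track rotations exactly, with bounded states, for every $n$.
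\end{remark}

\section{Conclusions and Future Directions}

The blocks $\bB_s^\top\bA_t$ that make low-rank flows cheap to parallelize also impose identities on them. These identities fix the order of one layer at $4R-1$, persist at every depth, and rule out tracking high-dimensional rotations without erasure. Three questions remain.

\begin{itemize}[topsep=2pt,parsep=0pt]
\item \textbf{Growth in depth.} We have not closed the gap between a double exponential and a tower, and the dimension in Theorem~\ref{thm:rot} is correspondingly huge. The loss comes from the size of the matrix identities we use, a subject studied in \cite{bw}.
\item \textbf{Width and conditioning.} Our constructions use many heads and readouts with heavy cancellation. We do not know which orders are attainable with moderate weights.
\item \textbf{Nonsmooth layers.} The barriers for deep networks assume smooth coefficients, so they do not cover ReLU blocks.
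\end{itemize}

\newpage
\appendix

\section{Theoretical Proofs}

We use four standard facts.
\begin{itemize}[topsep=2pt,parsep=0pt]
\item \emph{Interpolation.} Each coefficient of a vector-valued polynomial is a linear combination of finitely many of its values, at points that may be chosen in any nonempty open set.
\item \emph{Amitsur--Levitzki} \cite{al}. The polynomial $\St_m=\sum_{\sigma}\sgn(\sigma)\,y_{\sigma(1)}\cdots y_{\sigma(m)}$ with $m=2k$ vanishes on matrices of size at most $k$.
\item \emph{Shuffle identity} \cite{reut}. The product $\Sig^u\,\Sig^v$ is a linear combination of signature terms of level $|u|+|v|$.
\item \emph{Witt's formula} \cite{reut}. The homogeneous Lie polynomials of degree $j$ in two variables form a space of dimension $(1+o(1))2^j/j$.
\end{itemize}

\subsection{One layer}\label{app:one}

For a head \eqref{eq:head} in the first layer, the matrix $(\bS_t,I)$ solves a homogeneous linear equation with generators
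\[
M_a=\begin{pmatrix}\bA_a\\ \tilde\bA_a\end{pmatrix}\begin{pmatrix}\bB_a^\top&0\end{pmatrix},
\qquad \operatorname{rank}M_a\le R .
\]
Conversely, any generators of rank at most $R$ define a head with $\tilde\bA=0$. The outputs of one layer are therefore exactly the finite sums of series $\sum_w(u^\top M_wv)\,\Sig^w$. Let $\cC_R^n$ be the span of the functions $w\mapsto u^\top M_wv$ on $\Sigma^n$.

Write $M_a=\sum_{c\le R}A_{(a,c)}B_{(a,c)}^\top$ with column vectors. For coloured letters $g,g'$, define the weights $\iota_g=u^\top A_g$, $\kappa_{gg'}=B_g^\top A_{g'}$ and $\tau_g=B_g^\top v$. For $|w|=n\ge1$,
\begin{equation}\label{eq:walk}
u^\top M_wv=\sum_{\bar g_1\cdots\bar g_n=w}\iota_{g_1}\kappa_{g_1g_2}\cdots\kappa_{g_{n-1}g_n}\tau_{g_n}.
\end{equation}
The weights can be prescribed freely, by taking the vectors $A_g$ together with $v$ to be a basis.

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
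Two coloured words have the same monomial in \eqref{eq:walk} exactly when they are equivalent. By interpolation, $\cC_R^n$ is spanned by the coefficient vectors of the $\Sig^{\cM}$ of level $n$. The series of a flow converges uniformly, which gives one inclusion. For the other, replace $M_a$ by $\lambda M_a$. The level-$n$ part of the output is its $n$-th Taylor coefficient in $\lambda$, and this is a uniform limit of finite differences.
\end{proof}

\begin{lemma}\label{lem:full}
If $n\le4R-1$, then $\cC_R^n$ contains every function on $\Sigma^n$.
\end{lemma}

\begin{proof}
A function $f$ is orthogonal to $\cC_R^n$ exactly when $\sum_wf(w)M_w=0$ for all matrices of rank at most $R$. Such an identity can be multiplied by a letter, so it suffices to treat $n=4R-1$. We use induction on $R$. For $R=1$, a word of length three is determined by its first letter, last letter and letter counts. All Markov classes are then singletons, and the claim holds.

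Let $R\ge2$ and $f\perp\cC_R^n$. We show that $f=0$.

\medskip\noindent\emph{Step 1: relations.} Let $\star$ be a new letter, and let $\cM$ be a Markov class over $\Sigma\cup\{\star\}$ whose words have one $\star$ and four other letters. We claim that
\begin{equation}\label{eq:rel}
\sum_{p\star s\,\in\,\cM}f(pms)=0\qquad\text{for every }m\in\Sigma^{n-4}.
\end{equation}
Take any weights $\iota',\kappa',\tau'$ on $\Sigma\times[R-1]$, and let $\varphi\in\cC_{R-1}^{n-4}$ be the function they define by \eqref{eq:walk}. Take indeterminate weights $\iota,\kappa,\tau$ on $\Sigma\cup\{\star\}$, and identify $\Sigma$ with the letters of colour $R$. For $a\in\Sigma$ and $g,g'$ of smaller colour, set
\[
\iota_g=\iota_\star\iota'_g,\quad
\kappa_{ag}=\kappa_{a\star}\iota'_g,\quad
\kappa_{gg'}=\kappa'_{gg'},\quad
\kappa_{ga}=\tau'_g\kappa_{\star a},\quad
\tau_g=\tau'_g\tau_\star .
\]
In a coloured word, collapse each maximal stretch of colours below $R$ to $\star$. The weight of the word is the monomial of the collapsed word times the primed weights of the stretches. Pair \eqref{eq:walk} with $f$ and take the coefficient of the monomial of $\cM$. This gives
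\[
\sum_m\varphi(m)\sum_{p\star s\in\cM}f(pms)=0 .
\]
By induction these $\varphi$ span all functions on $\Sigma^{n-4}$, which proves \eqref{eq:rel}.

\medskip\noindent\emph{Step 2: the classes we need.} Two distinct equivalent words of length four have the form $ebcg$ and $ecbg$ with $b\ne c$. The pair $bc$ must occur in the second, so $e=b$ or $g=c$. The pair $cb$ must occur in the first, so $e=c$ or $g=b$. Hence the only classes of length four that are not singletons are $\{aaba,abaa\}$ with $a\ne b$. Call these words \emph{special}. Applying \eqref{eq:rel} with $\star$ last or first gives:
\begin{enumerate}[label=(\alph*),topsep=2pt,parsep=0pt]
\item $f(w)=0$ unless both the first four and the last four letters of $w$ form special words;
\item $f(abaa\,m)=-f(aaba\,m)$ for $a\neq b$.
\end{enumerate}
For $a\ne b$, the class of $aab{\star}c$ is a singleton if $c\ne a$, and it is $\{aab{\star}a,\ ab{\star}aa\}$ if $c=a$. This gives:
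\begin{enumerate}[label=(\alph*),start=3,topsep=2pt,parsep=0pt]
\item $f(aab\,m\,c)=0$ for $c\ne a$, and $f(aab\,m\,a)=-f(ab\,m\,aa)$.
\end{enumerate}

\noindent\emph{Step 3: solving the relations.} Suppose $f\ne0$. By (a) and (b), $f(aaba\,v)\ne0$ for some $a\ne b$ and some word $v$. By (c), $v$ ends in $a$ and $f(aba\,v\,a)\ne0$. By (a), $v$ then begins with $a$, say $v=av'$. Now (b) gives $f(aaba\,v'a)\ne0$.

So $v$ begins with $a$, and its cyclic shift $v'a$ satisfies the same hypothesis as $v$. Repeating the argument shows that $v=a^{n-4}$. By (b), $f(aba^{n-2})\ne0$. Since $n\ge7$, this word ends in $aaaa$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take distinct letters $a,b_2,\dots,b_{2R}$, let $b_1$ be the empty word, and put
\[
f_R=\sum_\sigma\sgn(\sigma)\;a\,b_{\sigma(1)}\,a\,b_{\sigma(2)}\cdots a\,b_{\sigma(2R)}\,a .
\]
The words in this sum are distinct and have length $4R$. If $M_a=AB^\top$ with $R$ columns, then
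\begin{equation}\label{eq:fR}
f_R(M)=A\ \St_{2R}\bigl(B^\top M_{b_1}A,\dots,B^\top M_{b_{2R}}A\bigr)\,B^\top=0
\end{equation}
by Amitsur--Levitzki. So $\cC_R^{4R}$ is a proper subspace.

(i) By scaling the generators and interpolating, the coefficient families that a layer attains on words of length at most $N$ form exactly $\bigoplus_{n\le N}\cC_R^n$. Now apply Lemma~\ref{lem:full} and \eqref{eq:fR}.

(ii) The first claim follows from Lemma~\ref{lem:full} and the proof of Proposition~\ref{prop:closure}. For the second, let $\delta=1/(4R)$. Each $e^{\delta M_c}-I$ has rank at most $R$, so $f_R$ vanishes on these matrices. Expanding the products gives a fixed finite linear combination of evaluations, at inputs of duration at most $1$, that annihilates every output. Let $w$ be a word of $f_R$. By \eqref{eq:chain}, the same combination takes the value $\pm\delta^{4R}$ on $\Sig^w$. Hence $\Sig^w$ is not a uniform limit of outputs.

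(iii) On a word $w$, the Euler recurrence outputs a sum of terms $u^\top\prod_i(I+M_{w_i})v$. This is the sum of the coefficients of all subsequences of $w$. On words of length at most $N$, the map from coefficients to outputs is unitriangular with respect to length, hence invertible. So (iii) follows as (i) did.
\end{proof}

\subsection{Doubly exponential growth}\label{app:deep}

A \emph{functional} is a finite linear combination of signature terms. It has \emph{degree} $k$ if all of them have level $k$. Let $\cA_D$ be the set of functionals $\phi$ such that, for every $K$, some network of depth $D$ as in Theorem~\ref{thm:deep} outputs $\phi_h+O(h^K)$. Let $\cA_0$ be the constants. Running networks side by side shows that $\cA_D$ is an algebra, and $\cA_D\subset\cA_{D+1}$.

For expressions $\theta_i=\sum_a\mu_{i,a}\,dX^a$ whose coefficients are functionals, write
\[
J(\theta_1,\dots,\theta_j)_t=\int_{0<t_1<\dots<t_j<t}\theta_1(t_1)\cdots\theta_j(t_j).
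\]
By the shuffle identity this is again a functional.

\begin{lemma}[One more layer]\label{lem:extract}
Take a finite set of indices $g$, each with a letter $a(g)$, a colour in $[R]$ and a functional $\gamma_g\in\cA_D$. Put $\theta_{gg'}=\gamma_g\gamma_{g'}\,dX^{a(g)}$ if $g$ and $g'$ have the same letter and colour, and $\theta_{gg'}=0$ otherwise. Let $\iota_g$, $\tau_g$ and $\kappa_{gg'}=\kappa_{g'g}$ be indeterminates. Then the coefficient of every monomial in
\begin{equation}\label{eq:series}
\sum_{j\ge1}(-1)^j\sum_{g_1,g_1',\dots,g_j,g_j'}
\iota_{g_1}\kappa_{g_1'g_2}\cdots\kappa_{g_{j-1}'g_j}\tau_{g_j'}\;
J(\theta_{g_1g_1'},\dots,\theta_{g_jg_j'})
\end{equation}
belongs to $\cA_{D+1}$.
\end{lemma}

\begin{proof}
Fix $K$ larger than the degree of the monomial. Take a network of depth $D$ with outputs $\tilde\gamma_g=\gamma_g+O(t^K)$, and let $(f_g)$ be a basis of a Euclidean space. Add a head with $\bS_0=I$, $\tilde\bA=0$ and $\bA=-\bB$. On the letter $a$, let column $c$ of $\bB$ be the sum of $\tilde\gamma_gf_g$ over the indices with letter $a$ and colour $c$.

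Expand the flow of this head in iterated integrals. Up to $O(h^K)$, the output $u^\top(\bS_h-I)v$ equals the part $j<K$ of \eqref{eq:series}, evaluated at
\[
\iota_g=u^\top f_g,\qquad \kappa_{gg'}=f_g^\top f_{g'},\qquad \tau_g=f_g^\top v .
\]
Here $\iota$ and $\tau$ are arbitrary and $\kappa$ is any positive definite matrix, so these values fill an open set. Interpolation extracts the coefficient with finitely many heads.
\end{proof}

\begin{lemma}\label{lem:base}
If $|w|\le3R$, then $\Sig^w\in\cA_1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:extract} with the indices $\Sigma\times[R]$ and $\gamma_g=1$. The nonzero terms have $g_i=g_i'$, so they are walks. The monomial of a walk records its start, its end and its multiset of undirected edges.

Consider the walk $g_i=(w_i,\lceil i/3\rceil)$. It has one edge between each pair of consecutive colours that it uses, and no other edges between colours. Any walk with the same monomial therefore visits the colours in order, entering and leaving each at the same vertices. Inside a colour it has at most three vertices, and the middle one is determined by the edges. So the walk is unique, and the coefficient of its monomial is $\pm\Sig^w$.
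\end{proof}

Now fix $q$, and let $\cP$ be the unital algebra generated by the $\Sig^w$ with $|w|<q$. A \emph{form of degree $k$} is a linear combination of \emph{monomial forms}
\begin{equation}\label{eq:mono}
\Sig^{v_1}\cdots\Sig^{v_m}\,dX^a,\qquad
1\le|v_1|\le\dots\le|v_m|<q,\quad \sum_i|v_i|=k-1 .
\end{equation}
A form is \emph{exact} if it equals $d\phi$ for some $\phi\in\cP$ of degree $k$. Every such $d\phi$ is a form, because $d\,\Sig^{va}=\Sig^v\,dX^a$. By the shuffle identity, every form of degree less than $q$ is exact.

The monomials in the next proof resemble the integrands of Sussmann's product expansion \cite{sussmann}.

\begin{lemma}[Factorization]\label{lem:factor}
Let $0\le e\le k-1$. Every form of degree $k$ is an exact form plus a sum of forms $\alpha\beta\,dX^a$, where $\alpha,\beta\in\cP$ have degrees $k-1-e$ and $e$.
\end{lemma}

\begin{proof}
Call \eqref{eq:mono} \emph{complete} if $|v_{i+1}|\le1+|v_1|+\dots+|v_i|$ for $0\le i<m$. By induction on $i$, every integer from $0$ to $|v_1|+\dots+|v_i|$ is then a sum of some of these $i$ lengths. So a complete monomial form has the required factorization.

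Suppose that the inequality fails at $i$, and let $\nu=1+|v_1|+\dots+|v_i|$, so that $\nu<|v_{i+1}|<q$. Then $\Sig^{v_1}\cdots\Sig^{v_i}\,dX^a=d\eta$, where $\eta$ is a combination of signature terms of level $\nu$. With $\mu=\prod_{l>i}\Sig^{v_l}$, the form equals
\[
\mu\,d\eta=d(\mu\eta)-\eta\,d\mu .
\]
In each monomial form of $\eta\,d\mu$, the first $i$ lengths have disappeared, and one length $|v_l|$ has been replaced by the two smaller lengths $|v_l|-1$ and $\nu$. Hence $\sum_l3^{|v_l|}$ strictly decreases, and the rewriting ends with complete monomial forms.
\end{proof}

\begin{lemma}[Squaring]\label{lem:square}
If $q$ is even and $\cP\subset\cA_D$, then $\Sig^w\in\cA_{D+1}$ whenever $|w|<q'=q(1+Rq/2)$.
\end{lemma}

\begin{proof}
We show that $J(\theta_1,\dots,\theta_j)\in\cA_{D+1}$ for all forms $\theta_i$ whose degrees $k_i$ sum to less than $q'$. The lemma is the case $\theta_i=dX^{w_i}$. We use induction on $j$, the case $j=0$ being the constant $1$. For fixed $j$ and fixed $\sum k_i$, we use downward induction on the bounded quantity $\sum k_i^2$.

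Suppose first that some $\theta_i=d\phi$ is exact. Integrating over $t_i$ gives $\phi_{t_{i+1}}-\phi_{t_{i-1}}$, where $t_0=0$ and $t_{j+1}=t$. The result is a combination of iterated integrals of $j-1$ forms, of no larger total degree, possibly multiplied by $\phi_t$. It lies in $\cA_{D+1}$ by induction.

We may therefore assume that every $k_i\ge q$, which forces $j\le Rq/2$. Give the indices $i$ colours in $[R]$, using each colour at most $q/2$ times. Within a colour, list the indices by nonincreasing $k_i$, and assign $e_i=0,1,2,\dots$ in that order. By Lemma~\ref{lem:factor}, multilinearity and the exact case, we may assume that
\[
\theta_i=\alpha_i\beta_i\,dX^{a_i},\qquad
\deg\beta_i=e_i<q/2,\qquad \deg\alpha_i=k_i-1-e_i\ge q/2 .
\]
Along the list of one colour, $\deg\beta_i$ strictly increases and $\deg\alpha_i$ strictly decreases. So the degrees of the factors of that colour are distinct. The pairs $(\alpha_i,\beta_i)$ match the largest degree with the smallest, the second largest with the second smallest, and so on.

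Among all perfect matchings of distinct numbers, this one is the unique minimizer of the sum of the products of matched numbers. To see this, suppose that the smallest number $\lambda$ is matched with $u$, and the largest number $\lambda'$ with $u'\ne\lambda$. Switching to the pairs $\{\lambda,\lambda'\}$ and $\{u,u'\}$ changes the sum by $(\lambda-u')(\lambda'-u)<0$. Then remove $\lambda,\lambda'$ and repeat.

Apply Lemma~\ref{lem:extract} with two indices $i^-,i^+$ for each $i$. Both get the letter $a_i$ and the colour of $i$, and $\gamma_{i^-}=\alpha_i$, $\gamma_{i^+}=\beta_i$. Take the coefficient of
\[
\iota_{1^-}\,\kappa_{1^+2^-}\,\kappa_{2^+3^-}\cdots\kappa_{(j-1)^+j^-}\,\tau_{j^+}.
\]
Each of the $2j$ indices occurs once in this monomial. In every contributing term of \eqref{eq:series}, the pairs $\{g_l,g_l'\}$ therefore form a perfect matching that respects colours.

If this matching consists of the pairs $\{i^-,i^+\}$, the monomial forces $g_1=1^-$, $g_1'=1^+$, $g_2=2^-$, and so on. This gives the single term $(-1)^jJ(\theta_1,\dots,\theta_j)$. Any other matching gives an iterated integral of $j$ forms with the same total degree. By the minimizing property, its sum of squared degrees $\sum_l(\deg\gamma_{g_l}+\deg\gamma_{g_l'}+1)^2$ is strictly larger. These terms lie in $\cA_{D+1}$ by the downward induction, and hence so does $J(\theta_1,\dots,\theta_j)$.
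\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
All $q_D$ are even, and $q_1-1\le3R$. Lemmas~\ref{lem:base} and~\ref{lem:square} give $\Sig^w\in\cA_D$ for $|w|<q_D$. Since $Rq_{D+1}/2\ge(Rq_D/2)^2$, we have
\[
q_D\ge\tfrac2R\,(R^2+R)^{2^{D-1}}\ge2(R+1)^{2^{D-1}}.\qedhere
\]
\end{proof}

\subsection{The Lie identity}\label{app:lie}

We use the following observation several times. Substituting linearly independent homogeneous polynomials of one positive degree into a nonzero homogeneous polynomial gives a nonzero polynomial. This holds because tensor products of independent vectors are independent.

\begin{lemma}\label{lem:pi}
For each $k\ge1$ there is a nonzero homogeneous Lie polynomial $\pi_k(a,b)$, of degree greater than $k$ and at most $O(k\log2k)$, that vanishes whenever each of its arguments is a diagonal matrix plus a matrix of rank at most $k$. It does not depend on the size of the matrices.
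\end{lemma}

\begin{proof}
Let $y_1=[a,[a,b]]$ and $y_2=[b,[a,b]]$. Put $e=16k$ and $m=4e+1$. By Witt's formula, there are linearly independent homogeneous Lie polynomials $\eta_0,\dots,\eta_m$ in $y_1,y_2$ of a common degree $O(\log2k)$. Define
\[
\pi_k=\sum_{\sigma}\sgn(\sigma)\,[\eta_{\sigma(1)},[\eta_{\sigma(2)},\dots,[\eta_{\sigma(m)},\eta_0]\dots]] .
\]
The product $\eta_1\cdots\eta_m\eta_0$ has coefficient $1$, so $\pi_k\ne0$ by the observation above.

Substitute $a=\Lambda+Q$ and $b=\Lambda'+Q'$, where $\Lambda,\Lambda'$ are diagonal and $Q,Q'$ have rank at most $k$. Then $[a,b]=[\Lambda,Q']+[Q,b]$ has rank at most $4k$, so $y_1$ and $y_2$ have rank at most $8k$. All the $\eta_i$ therefore map into one subspace $E$ of dimension at most $e$. By Amitsur--Levitzki, $\St_{2e}$ of any of them vanishes on $E$. Expanding along the last factor shows that $\St_l$ of any of them is zero for $l\ge2e+1$.

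Now expand the brackets in $\pi_k$. Group the terms by the positions that multiply from the left and by the set $I$ of indices in those positions. Each group sums to
\[
\pm\,\St_{|I|}\bigl((\eta_i)_{i\in I}\bigr)\ \eta_0\ \St_{m-|I|}\bigl((\eta_i)_{i\in[m]\setminus I}\bigr).
\]
One of $|I|$ and $m-|I|$ is at least $2e+1$, so every group vanishes.
\end{proof}

Fix a row $s$ of a cascade. Let $\bar V_a$ be the vector field on the layers below it, and let $\nabla_a=\bar V_a+M_a$ act on column-valued functions $v$ of those layers. By \eqref{eq:cascade}, $V_a(sv)=s\nabla_av$. For a Lie polynomial $\ell$ we get
\[
\ell(\nabla)=\ell(\bar V)+M^\ell,
\]
where $M^\ell$ is a matrix-valued function with $M^a=M_a$ and
\begin{equation}\label{eq:bracket}
M^{[\ell,\ell']}=\ell(\bar V)M^{\ell'}-\ell'(\bar V)M^{\ell}+[M^\ell,M^{\ell'}].
\end{equation}
Taking $v$ constant shows that the $s$-component of $\ell(V)$ is $sM^\ell$.

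\begin{lemma}\label{lem:rank}
If $\ell(a,b)$ is a homogeneous Lie polynomial of degree $n$, then at every point $M^\ell$ is a diagonal matrix plus a matrix of rank at most $r2^{n+1}$.
\end{lemma}

\begin{proof}
Let $\nabla^0_a=\bar V_a+\Lambda_a$. By \eqref{eq:bracket}, $\ell(\nabla^0)=\ell(\bar V)+\Lambda^\ell$ with $\Lambda^\ell$ diagonal. For a word $w$ of length $n$, telescoping over its letters $c$ gives
\[
(\nabla_w-\nabla^0_w)v=\sum_{w=w'cw''}\nabla^0_{w'}\bigl(U_c\,W_c^\top\nabla_{w''}v\bigr).
\]
We also have the Leibniz rule $\nabla^0_c(Uy)=(\nabla^0_cU)y+U\,\bar V_cy$. So at any given point, the sum lies in the span of the columns of the matrices $\nabla^0_uU_c$ with $|u|<n$ and $c\in\{a,b\}$. This span has dimension less than $r2^{n+1}$ and does not depend on $v$ or $w$. Taking $v$ constant shows that it contains the image of $M^\ell-\Lambda^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
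In the first layer the matrices are constant, so $\ell_{1,r}=\pi_r$ works. Suppose that $\ell=\ell_{D,r}$ has been constructed, with degree $N>r$. Put
\[
p_a=[a,\ell],\qquad p_b=[b,\ell],\qquad k=r2^{N+2},\qquad
\ell_{D+1,r}=\pi_k(p_a,p_b).
\]

The polynomials $p_a$ and $p_b$ are linearly independent. Otherwise $\ell$ commutes with a nonzero linear form, which we may take to be a letter after a change of basis. Cancelling that letter repeatedly shows that $\ell$ is a multiple of its $N$-th power. This is impossible, because a Lie polynomial of degree at least two vanishes on commuting variables. Hence $\ell_{D+1,r}\ne0$.

In a cascade of depth $D+1$, the fields $p_a(V)$ and $p_b(V)$ have zero components in the first $D$ layers. For a row of the last layer, \eqref{eq:bracket} therefore gives
\[
M^{\ell_{D+1,r}}=\pi_k(M^{p_a},M^{p_b})
\]
at every point. This is zero by Lemmas~\ref{lem:rank} and~\ref{lem:pi}. The new degree is $(N+1)\deg\pi_k$, which is $2^{O(N)}$ because $r<N$.
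\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Write $\ell_{D,R+1}=\sum_{|v|=N}\ell_v\,v$, and choose $w$ with $\ell_w\ne0$. The coefficients in \eqref{eq:fliess} satisfy $\sum_v\ell_v(V_v\psi)(z_0)=0$, and those of $\Sig^w$ do not. So the order is less than $N$.

For the second claim, add a head that records time; this changes neither depth nor rank. If the claim fails, then $\Sig^w_h=\psi(z_h)$ on all inputs for some function $\psi$, not assumed continuous.

For a word $u$, let $\Phi_u(t_1,\dots,t_{|u|})$ be the state reached by feeding its letters for positive times $t_i$. Choose $u$ and a point $t^*$ where $d\Phi_u$ has the largest possible rank $\rho$. The rank is constant near $t^*$. So $\Phi_u$ maps a small neighbourhood of $t^*$ by a submersion onto a $\rho$-dimensional submanifold $Z$. Local sections of this submersion show that $\psi|_Z$ is smooth.

Each $V_c$ is tangent to $Z$. Otherwise $\Phi_{uc}$ would have rank $\rho+1$ somewhere, with a small last time. Hence short continuations from $z^*=\Phi_u(t^*)$ stay in $Z$.

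Continue from $z^*$ with a word $v$ of length $N$ and times $s_1,\dots,s_N$. Apply $\partial_{s_1}\cdots\partial_{s_N}$ at zero to the equation $\psi=\Sig^w$. By \eqref{eq:chain}, this gives $(V_v\psi)(z^*)=\mathbf 1_{v=w}$. Summing against $\ell_v$ yields $0=\ell_w$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
For a row of a diagonal head with its constant coordinate appended, every $M^\ell$ has the block form $\left(\begin{smallmatrix}\Lambda&0\\ \xi&0\end{smallmatrix}\right)$ with $\Lambda$ diagonal. Such matrices satisfy $[[M_1,M_2],[M_3,M_4]]=0$.

Let $\ell^{(0)}$ be a letter, and let $\ell^{(i+1)}$ be this double bracket of four copies of $\ell^{(i)}$ in disjoint letters. By \eqref{eq:bracket} and induction, the nonzero polynomial $\ell^{(D)}$ vanishes on the vector fields of every diagonal network of depth $D$. It has degree $4^D$, so \eqref{eq:fliess} gives the upper bound.

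For the lower bound, follow the proof of Lemma~\ref{lem:square} with $q'=2q$, starting from $q=1$. Once exact forms are removed, at most one form remains, and a head with $d\bS=\theta_1$ integrates it.
\end{proof}

\subsection{Rotations}\label{app:rot}

Write the discrete network as $z_t=F(x_t,z_{t-1})$. Append a constant coordinate to each row of each head. The row is then updated by
\begin{equation}\label{eq:T}
s\mapsto sT,\qquad T=\Lambda+UW^\top ,
\end{equation}
where $U$ and $W$ have $r=R+1$ columns. The matrices $\Lambda,U,W$ are smooth in the token and in the previous states of the lower layers, and $T$ is invertible exactly when the transition is.

Appending the token $I$ does not change the target. So we may replace the readout by $z\mapsto\psi(I,F(I,z))$, and assume that it depends only on the state.

\begin{lemma}\label{lem:fields}
Suppose that all transitions are invertible at $(x^*,z^*)$. For a skew-symmetric matrix $\Omega$, define near $z^*$
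\[
V_\Omega(z)=\bigl(\partial_zF(x^*,z)\bigr)^{-1}\,\frac{d}{d\epsilon}\Big|_{\epsilon=0}F(e^{\epsilon\Omega}x^*,z).
\]
These vector fields form a cascade of depth $D$ and rank $4r$.
\end{lemma}

\begin{proof}
The Jacobian $\partial_zF$ is block triangular, with the matrices $T$ as its diagonal blocks. So it is invertible near $z^*$, and we can solve for $V_\Omega$ one layer at a time. The $s$-component is $s\,\dot TT^{-1}$. Here the dot denotes the derivative in $\epsilon$ minus the derivative along the lower components of $V_\Omega$. By induction, $\dot TT^{-1}$ depends only on the lower layers.

Since $T$ is invertible at $(x^*,z^*)$, at most $r$ diagonal entries of $\Lambda$ vanish there. Add $1$ to these entries and compensate in $UW^\top$. We may thus assume that $\Lambda$ is invertible nearby and that $U,W$ have $2r$ columns. Then $T^{-1}=\Lambda^{-1}-\Lambda^{-1}UW^\top T^{-1}$, and so
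\[
\dot TT^{-1}=\dot\Lambda\Lambda^{-1}
+\bigl(\dot U-\dot\Lambda\Lambda^{-1}U\bigr)W^\top T^{-1}
+U\dot W^\top T^{-1}.
\]
This has the form \eqref{eq:cascade} with $4r$ columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}(i)]
We allow any nonzero $y_0$. Suppose that $\psi(z_t)=y_t$ on all inputs.

Let $\Phi_k:SO(n)^k\to\{\text{states}\}$ send an input to its final state. Choose $k$ and a point where $d\Phi_k$ has the largest possible rank $\rho$. As in the proof of Corollary~\ref{cor:barrier}, a neighbourhood of this point is mapped by a submersion onto a $\rho$-dimensional submanifold $Z$, on which $\psi$ is smooth. Pick $z^*\in Z$ and a token $x^*$ at which all transitions are invertible. Shrink $Z$ so that Lemma~\ref{lem:fields} applies on it.

Let $H$ be the restriction of $F$ to $SO(n)\times Z$. Its rank is at most $\rho$, since otherwise $\Phi_{k+1}$ would have larger rank. Near $\{x^*\}\times Z$, the directions along $Z$ already give rank $\rho$. Two things follow: $H$ has constant rank there, and each $V_\Omega$ is tangent to $Z$. By the definition of $V_\Omega$, the tangent vector $(-\Omega x^*,V_\Omega(z))$ lies in the kernel of $dH$ at $(x^*,z)$.

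The smooth function $(x,z)\mapsto\psi(z)x$ equals $\psi\circ H$, so it is constant on the level sets of $H$. By the constant rank theorem, its differential vanishes on the kernel of $dH$. This gives
\[
V_\Omega\psi=\psi\,\Omega\qquad\text{on }Z .
\]
Let $\ell=\ell_{D,4r}$ and $N=N_{D,4r}$. Iterating this equation and applying Theorem~\ref{thm:lie}, we get
\[
\psi(z^*)\,\ell(\Omega,\Omega')=\bigl(\ell(V_\Omega,V_{\Omega'})\psi\bigr)(z^*)=0
\]
for all skew-symmetric $\Omega,\Omega'$.

The vector $\psi(z^*)$ is nonzero, so its rotations span $\R^n$. Conjugating $\Omega$ and $\Omega'$ by rotations shows that $\ell$ vanishes on $\mathfrak{so}(n,\R)$. Being polynomial, it also vanishes on $\mathfrak{so}(n,\mathbb C)$. Since $n\ge2N+2$, this algebra contains $\mathfrak{gl}(N+1,\mathbb C)$, embedded by $M\mapsto M\oplus(-M^\top)$ in a hyperbolic basis. But by \eqref{eq:chain}, $\ell$ is nonzero on the chain matrices of any word that occurs in it. This is a contradiction.
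\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}(ii)]
Let $\mathcal R$ be the closure of the set of reachable pairs $(z_t,y_t)$. It is compact and invariant under $(z,y)\mapsto(F(x,z),yx)$. For $z$ in its projection, let $Y_z=\{y:(z,y)\in\mathcal R\}$. This is a nonempty compact subset of the unit sphere. It has a unique smallest enclosing Euclidean ball, with centre $c(z)$ and radius $\varrho(z)$.

By compactness, $Y_{z'}$ lies in any given neighbourhood of $Y_z$ once $z'$ is close to $z$. So $\varrho$ is upper semicontinuous, and it attains its maximum at some state $z^0$.

Suppose that $\varrho(z)$ is maximal. Since $Y_zx\subset Y_{F(x,z)}$, the smallest ball around $Y_{F(x,z)}$ contains $Y_zx$ and has radius at most $\varrho(z)$. By uniqueness it is the smallest ball around $Y_zx$. Therefore $\varrho(F(x,z))$ is maximal too, and
\[
c(F(x,z))=c(z)\,x .
\]
So the network started at $z^0$, with readout $c$, tracks $c(z^0)x_1\cdots x_t$ exactly. Its states stay in the closure of the original reachable set, so it is non-erasing. Part (i) forces $c(z^0)=0$. As $Y_{z^0}$ lies on the unit sphere, $\varrho(z^0)=1$.

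Finally, for continuous $\psi$,
\[
\sup\|\psi(z_t)-y_t\|=\max_{(z,y)\in\mathcal R}\|\psi(z)-y\|
\ge\max_{y\in Y_{z^0}}\|\psi(z^0)-y\|\ge\varrho(z^0)=1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:conv}]
Write $z^{\le i}$ for the state of the first $i$ layers. We claim that there are diffeomorphisms $E_i$ such that $z_t^{\le i}=E_i(z_{t-1}^{\le i})$ whenever $x_{t-im}=\dots=x_t=I$. This is clear for $i=1$. Suppose that it holds for $i$, and that the tokens from time $t-(i+1)m$ to time $t$ are all $I$. Then the recent states seen by layer $i+1$ are images of $z^{\le i}_{t-1}$ under fixed powers of $E_i$. That layer is thus updated by an invertible affine map depending smoothly on $z_{t-1}^{\le i}$, which defines $E_{i+1}$.

Let $p=m(D+1)$. Restrict to inputs that begin with $p$ copies of $I$ and in which every free token is followed by $p$ more. At the end of each such block, the stored history of the first $i$ layers is a smooth function of their current state, for every $i$. A whole block is therefore one step of a network without convolutions. Its row updates are products of $p+1$ invertible matrices of the form \eqref{eq:T}. Such a product has the same form with $(p+1)r$ columns, so the two proofs above apply.
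\end{proof}

\end{document}
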